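# Resampling Permutations in Regression: A Proof by a Single Trace

Claude

*Autonomous unpublished manuscript*

Consider a linear regression with an intercept and exchangeable errors. Rows whose errors have prescribed ranks may be deleted, leaving a design with $m$ rows and rank $d$. The main result of LePage and Podgórski (1996) concerns the relative mean square error made in a contrast when residuals are permuted in place of errors. When this ratio is defined, its expectation given the order statistics is $(d-1)/(m-1)$. We derive this from a single trace, without evaluating any permutation moment. Ties between retained and deleted errors are broken at random, and an example shows that the identity can fail if they are broken by index. The same lemma gives short proofs of their two limit theorems: the unscaled approximation, under an explicit condition on the sizes of the contrast and the errors, and the conditional invariance principle for their construction of symmetric Pareto errors.

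*Key words and phrases:* exchangeability, residuals, contrasts, permutations, trace, stable laws.

## 1. INTRODUCTION

Let
$$Y=\mathbf X\beta+\varepsilon, \tag{1}$$
where the $n\times d$ matrix $\mathbf X$ is fixed and has the vector $\mathbf 1$ of ones in its column space. The errors are only assumed to be exchangeable. Write $\mathcal F$ for the $\sigma$-field of their order statistics and $R_i$ for the rank of $\varepsilon_i$. Unless we say otherwise, ties are broken at random. That is, the pairs $(\varepsilon_i,\xi_i)$ are ranked lexicographically, where the $\xi_i$ are i.i.d. uniform and independent of $\varepsilon$.

Fix a set $M\subseteq\{1,\dots,n\}$ with $m\ge2$ elements. Keeping the rows with $R_i\in M$, in their original order, gives the *reduced model*
$$Y_M=\mathbf X_M\beta+\varepsilon_M. \tag{2}$$
The list $R_{\bar M}$ of deleted rows and their ranks determines $\mathbf X_M$. If $\mathbf H$ is the orthogonal projection onto the column space of $\mathbf X_M$, the residual vector is $\varepsilon_M^\perp=(\mathbf I-\mathbf H)\varepsilon_M$. We put
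$$\mathcal G_M=\sigma(Y_M,R_{\bar M})=\sigma(\varepsilon_M,R_{\bar M}),\qquad \mathcal H=\mathcal F\vee\sigma(R_{\bar M}),$$
and indicate conditioning by a superscript on $E$.

A *contrast* is a vector orthogonal to $\mathbf 1$. Let $\pi$ be a uniform $m\times m$ permutation matrix, independent of everything else. LePage and Podgórski (1996) proposed the observable $v\cdot\pi\varepsilon_M^\perp$ as a substitute for the unobservable $v\cdot\pi\varepsilon_M$, for contrasts $v$. Their main result, Proposition 1, gives the exact cost of this substitution.

Their proof first obtains the permutation variance of a contrast by expanding a sum over all permutations. With it the relative error becomes a ratio of sample variances. That ratio is averaged by an identity of Box and Watson (1962), which they prove by applying the variance formula again along an orthonormal basis of the design space.

We average at once over $\pi$ and over the arrangement of the errors. The numerator and denominator of the relative error then become the same multiple of the traces of two projections, and the multiple cancels without being computed. The variance formula, the sample variances, the basis and the Box–Watson identity all drop out of the proof.

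The symmetry behind both arguments is classical. Our Lemma 1 is the compound symmetry of exchangeable second moments, an elementary case of Schur's lemma. Recent statements for random permutation matrices appear in Freidling (2026, Lemma D.1) and Chiclana (2026, Lemma 6.1). Expressing permutation moments by traces is also familiar (Kazi-Aoual et al., 1995), as is the uniformity of ranks under random tie-breaking (Kuchibhotla, 2020). Our contribution is the way these facts are combined.

Permuting residuals goes back to Freedman and Lane (1983), and the validity of the resulting tests is studied by Anderson and Robinson (2001) and Toulis (2019). For the exact identity in reduced models, the 1996 proof is the only earlier one known to us.

## 2. MAIN RESULTS

Proposition 1 and Theorems 1 and 2 are numbered as in LePage and Podgórski (1996). All proofs are in Section 4.

For contrasts $v_1,\dots,v_r\in\mathbb R^m$, which may depend on $R_{\bar M}$, set
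$$N=\sum_{k=1}^rE^{\mathcal G_M}(v_k\cdot\pi\varepsilon_M-v_k\cdot\pi\varepsilon_M^\perp)^2,\qquad D=\sum_{k=1}^rE^{\mathcal G_M}(v_k\cdot\pi\varepsilon_M)^2.$$
These are finite averages over $\pi$ with everything else held fixed, so no moments of $\varepsilon$ are needed.

**PROPOSITION 1.** *Let $\varepsilon$ be exchangeable, with ties broken at random, and let $\mathbf X_M$ have rank $d$ and contain $\mathbf 1$ in its column space. Then $D$ is $\mathcal H$-measurable, and almost surely on $\{D>0\}$,*
$$E^{\mathcal H}\,\frac ND=\frac{d-1}{m-1}.$$
*In particular, if the ratio is almost surely defined, then*
$$E^{\mathcal F}\,\frac ND=\frac{d-1}{m-1}. \tag{3}$$

Equation (3), for $r=1$ and for general $r$, is the original assertion.

*Ties.* The rule for ties plays no part if the errors are almost surely distinct or if no row is deleted. The original paper also allows ties to be broken by index. In that generality (3) is false (Section 5, Example 1), but only a tie between a retained and a deleted error can make it fail.

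**COROLLARY 1.** *In Proposition 1, let ties be broken by any rule, and suppose that almost surely some $v_k$ is nonzero. Then (3) holds almost surely on the event $B\in\mathcal F$ that the retained errors are not all equal and none of them equals a deleted error.*

*Scaling.* Now delete nothing, and let the design and a nonrandom contrast $v$ vary with $n$. Let $F_1$ be the distribution function of $v\cdot\varepsilon$ given $\mathcal F$, and $F_2$ that of $v\cdot\pi\varepsilon^\perp$ given $Y$. Put $s^2=\sum_i(\varepsilon_i-\bar\varepsilon)^2/(n-1)$.

**THEOREM 1.** *Suppose that $\eta_n=(d-1)\|v\|^2s^2/(n-1)\to0$ in probability. For each $\delta>0$, with probability tending to one,*
$$F_2(x-\delta)-\delta\le F_1(x)\le F_2(x+\delta)+\delta\quad\text{for all }x\in\mathbb R.$$

The original hypothesis is $s^2/n\to0$ in probability, and the original proof treats $(d-1)\|v\|^2$ as bounded. Together these give $\eta_n\to0$. Some control of $\|v\|$ is necessary (Section 5, Example 2).

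## 3. THE CONDITIONAL LIMIT FOR ERRORS ATTRACTED TO A STABLE LAW

Fix $0<\alpha<2$. Take three independent sequences: i.i.d. fair signs $\delta_i$, i.i.d. uniform variables $U_i$ on $[0,1]$, and the arrival times $\Gamma_i$ of a unit Poisson process. Put $a_i=\delta_i\Gamma_i^{-1/\alpha}$. Since $\Gamma_i/i\to1$, the sequence $a$ lies in $\ell^2$ almost surely.

By the series representation of LePage (1980), for a constant $\kappa>0$ the process
$$A_t=\kappa\sum_i a_i\mathbf 1_{\{U_i\le t\}}$$
is a symmetric $\alpha$-stable Lévy motion with jumps $\kappa a_i$. The jump sizes generate $\mathcal J=\sigma(a)$, and their squares add to $Z=\kappa^2\|a\|^2$.

As in the original paper, the symmetric Pareto errors $\varepsilon_n$ are constructed as a random rearrangement of $\Gamma_{n+1}^{1/\alpha}(a_1,\dots,a_n)$. The contrasts are
$$v_{n,i}=f(i/n)-\frac1n\sum_{j=1}^nf(j/n).$$

**THEOREM 2.** *Let $f:[0,1]\to\mathbb R$ be continuous or of bounded variation, with $\int f=0$ and $\int f^2>0$. For these errors and contrasts, with probability one, the conditional laws converge weakly:*
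$$\frac{v_n\cdot\pi\varepsilon_n}{\sqrt{E^{\varepsilon_n}(v_n\cdot\pi\varepsilon_n)^2}}\,\bigg|\,\varepsilon_n\quad\Longrightarrow\quad\frac{\int f\,dA}{\sqrt{Z\int f^2}}\,\bigg|\,\mathcal J.$$

The 1996 paper omits the proof. It refers to work later published as LePage, Podgórski and Ryznar (1997), which treats more general errors than we do. Related conditional limits appear in Janssen and Pauls (2003) and Aue, Berkes and Horváth (2008). Our proof uses Hájek's (1961) device of realizing a random permutation as the ranks of uniform variables.

## 4. PROOFS

Let $\mathbf J=\mathbf 1\mathbf 1^T/m$ be the orthogonal projection onto the constant vectors.

**LEMMA 1.** *For an exchangeable random vector $x\in\mathbb R^m$ taking finitely many values, there is a number $\lambda_x$ such that $\mathbf P\,E(xx^T)=\lambda_x\mathbf P$ for every matrix $\mathbf P$ with $\mathbf P\mathbf 1=0$.*

*Proof.* The diagonal entries of $E(xx^T)$ are equal, and so are the off-diagonal ones. Hence $E(xx^T)=\lambda_x\mathbf I+\mu\mathbf 1\mathbf 1^T$ for some $\lambda_x$ and $\mu$. ∎

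*Proof of Proposition 1.* Permuting the pairs $(\varepsilon_i,\xi_i)$ permutes the ranks, but changes neither the joint law nor the order statistics. So all rank vectors are equally likely given $\mathcal F$.

Condition on $\mathcal H$. This fixes $\mathbf H$, the contrasts and the retained values, and leaves those values in uniformly random order. Thus $z=\varepsilon_M$ and $w_k=\pi^Tv_k$ are independent exchangeable vectors taking finitely many values. For any orthogonal projection $\mathbf P$ with $\mathbf P\mathbf 1=0$, Lemma 1 gives
$$E^{\mathcal H}(w_k^T\mathbf Pz)^2=\operatorname{tr}\big[\mathbf P\,E^{\mathcal H}(w_kw_k^T)\;\mathbf P\,E^{\mathcal H}(zz^T)\big]=\lambda_{w_k}\lambda_z\operatorname{tr}\mathbf P. \tag{4}$$
Since $\mathbf H\mathbf 1=\mathbf 1$, both $\mathbf H-\mathbf J$ and $\mathbf I-\mathbf J$ are such projections, with traces $d-1$ and $m-1$. Since $\mathbf Jw_k=0$,
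$$v_k\cdot\pi(\varepsilon_M-\varepsilon_M^\perp)=w_k^T(\mathbf H-\mathbf J)z,\qquad v_k\cdot\pi\varepsilon_M=w_k^T(\mathbf I-\mathbf J)z.$$
Summing (4) over $k$ therefore gives $E^{\mathcal H}N=c(d-1)$ and $E^{\mathcal H}D=c(m-1)$ with the same $c$. But $D$ is an average over all orders of $z$, so it is already fixed by $\mathcal H$. Divide by $D=c(m-1)$, and use $\mathcal F\subseteq\mathcal H$ to obtain (3). ∎

This completes the proof of the main result. For the remaining statements we also want the value of the constant. Taking $\mathbf P=\mathbf I-\mathbf J$ in Lemma 1, and then traces, gives
$$\lambda_x=E\|(\mathbf I-\mathbf J)x\|^2/(m-1). \tag{5}$$
For a fixed contrast $v$, the vector $w=\pi^Tv$ satisfies $(\mathbf I-\mathbf J)w=w$, so $E(ww^T)=\lambda_w(\mathbf I-\mathbf J)$. For fixed $y$ we thus recover the classical variance formula
$$E(v\cdot\pi y)^2=\|v\|^2\,\|(\mathbf I-\mathbf J)y\|^2/(m-1). \tag{6}$$

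*Proof of Corollary 1.* By (6), on $B$ we have $D>0$ and
$$\frac ND=\frac{\|(\mathbf H-\mathbf J)\varepsilon_M\|^2}{\|(\mathbf I-\mathbf J)\varepsilon_M\|^2}, \tag{7}$$
whatever the contrasts are. On $B$ every rule for ties retains the same rows. We may therefore switch to random tie-breaking and one fixed nonzero contrast without changing $N/D$ there. The preceding proof is conditional on $\mathcal H\supseteq\mathcal F$, so it applies on $B$. ∎

*Proof of Theorem 1.* Given $\mathcal F$ the errors are in uniformly random order, so $F_1$ is also the distribution function of $v\cdot\pi\varepsilon$ given $\varepsilon$. Put $\Delta=v\cdot\pi(\varepsilon-\varepsilon^\perp)$ and $q=P(|\Delta|>\delta\mid\varepsilon)$. As $\sigma(Y)=\sigma(\varepsilon)$,
$$F_2(x-\delta)-q\le F_1(x)\le F_2(x+\delta)+q\quad\text{for all }x.$$
By (4) and (5), $E^{\mathcal F}\Delta^2=\eta_n$. Chebyshev's inequality given $\mathcal F$ yields $Eq\le E\min(1,\eta_n/\delta^2)\to0$. Hence $P(q>\delta)\to0$. ∎

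*Proof of Theorem 2.* Let $R_{n,i}$ be the rank of $U_i$ among $U_1,\dots,U_n$. Define linear maps from $\ell^2$ to the square integrable functions of $(U_i)$ by
$$T_nb=\sum_{i\le n}b_i\,v_{n,R_{n,i}},\qquad Tb=\sum_ib_if(U_i).$$
They are uniformly bounded. Indeed $\|Tb\|_2^2=\|b\|^2\int f^2$, and since the ranks form a uniform permutation, (6) gives $\|T_nb\|_2^2\le2\|b\|^2\sup f^2$.

For fixed $i$, the law of large numbers gives $R_{n,i}/n\to U_i$ almost surely. The function $f$ is almost surely continuous at $U_i$, and its Riemann sums tend to zero. Hence $v_{n,R_{n,i}}\to f(U_i)$ almost surely and boundedly. So $T_nb\to Tb$ in $L^2$ for finitely supported $b$, and by uniform boundedness for every $b\in\ell^2$. Consequently
$$T_nb/\|T_nb\|_2\to Tb/\|Tb\|_2\quad\text{in }L^2,\qquad b\ne0. \tag{8}$$

Take for $b$ the realized value of $a$. A normalized permutation law is unchanged by rearranging the errors or multiplying them by a positive number. The left side of (8) therefore has the first law in the theorem.

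The right side has the second law, because $a$ is independent of $(U_i)$ and $\int f\,dA=\kappa\sum_ia_if(U_i)$. For step functions this last equality is the definition of $A$. In general, take step functions $f_j\to f$ in $L^2$, hence in $L^\alpha$. The integrals converge in probability by the construction of the stable integral. So do the series, since given $(\Gamma_i)$ the mean square of $\sum_ia_i(f_j-f)(U_i)$ is $\|a\|^2\int(f_j-f)^2$. ∎

## 5. EXAMPLES

Two examples show that the qualifications made in Section 2 cannot simply be dropped.

**EXAMPLE 1.** Let $\mathbf X=[\mathbf 1,x]$ with $x=(-1,1,0,0)^T$, let $M=\{1,2,3\}$, and let $\varepsilon$ be a uniform rearrangement of $(0,0,1,1)$. Every reduced design has rank $2$, and $\mathcal F$ is trivial.

Break ties by giving the larger rank to the larger index. If the ones are in positions $i<j$, then row $j$ is deleted. For any nonzero contrast, (6) again gives (7), which reads
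$$\frac ND=\frac32\cdot\frac{(x_i-\bar x)^2}{\sum_{l\ne j}(x_l-\bar x)^2},\qquad\bar x=\frac13\sum_{l\ne j}x_l.$$
This equals $1$ for $(i,j)=(1,2)$, $0$ for $(3,4)$, and $3/4$ for the other four pairs. Its mean is $2/3$, whereas $(d-1)/(m-1)=1/2$. The identity fails because the position of the deleted row carries information about the order of the retained errors.

**EXAMPLE 2.** Let $n$ be even, and let the design fit a separate mean to each half of the rows. Let $\varepsilon$ be a uniformly chosen coordinate vector, so that $s^2=1/n$, and take $v=(n,-n,0,\dots,0)$. Then $F_1(0)=1-1/n$.

Among the residuals, $n/2$ equal $0$ and $n/2-1$ equal $-2/n$. So $F_2$ is nonrandom and converges to the law with masses $\frac14,\frac12,\frac14$ at $-2,0,2$. The conclusion of Theorem 1 fails at $x=0$ with $\delta=1/8$, although $s^2/n\to0$.
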